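# Asymptotic Minimax Risk of Hybrid Federated Learning With Finite Encoder Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hybrid federated learning (FL) splits data across both modalities and silos, and runs $R$ vertical exchanges in each of $P$ global rounds. Existing analyses bound the optimization error of particular algorithms. We determine the best prediction risk that any protocol can guarantee under this schedule. We assume a bounded loss, fixed finite label and embedding alphabets, and at most $2^b$ candidate encoders for each of a fixed number of modalities. We take the worst case over encoder classes and data in which some encoders have a prescribed joint law $\nu$ with the label. Vertical messages and model broadcasts are charged, while computation and uploads to per-modality aggregators are free. Let $b\to\infty$, with a total sample size superlinear in $b$ and any superlinear, subexponential communication budget. The minimax risk then converges to $V_t(\nu)$, the worst-case Bayes risk of predicting the label from the modalities' $t$th-order beliefs. The order is $t=RP$ if each silo has $\omega(b)$ samples. It is $t=P$, however large $R$ is, if each silo has $o(b)$ samples. For fixed accuracy, $O(b)$ bits suffice to approach this value, even with non-IID silos. Beating it by a constant requires $2^{\Omega(b)}$ bits in the worst case, even with IID silos.**

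***Index Terms*—Belief hierarchies, communication complexity, federated learning (FL), minimax risk, multimodal learning.**

## I. Introduction

In a multimodal Internet of Things (IoT) system, a device sees one modality of the samples at one site. A useful model must combine evidence across modalities and across sites. Peng, Wu, Bian, and Xu [1] proposed the HFM algorithm for this setting. Devices in a silo exchange embeddings through an edge server, as in vertical FL (VFL). After every $R$ exchanges, each modality's model is aggregated across silos, as in horizontal FL (HFL). The cycle runs $P$ times.

A central aim of [1] is to explain how performance depends on this schedule. Its theorem bounds the gradient norm of HFM. Such a bound does not say how well the trained model predicts, or whether another algorithm could do more with the same rounds. This leaves two questions.

1) *What* is the smallest prediction risk that a given schedule permits?
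2) *When* can vertical rounds inside a silo replace global rounds?

The first answer uses a notion from game theory. A modality's first-order belief is its posterior on the label. Its second-order belief is its posterior on the label and on all first-order beliefs, and so on. In the minimax model of Section III, each effective round is worth exactly one order of belief.

The second answer depends on how the silo size $n$ compares with the encoder description length $b$. When $n\gg b$, all $RP$ vertical rounds are effective. When $n\ll b$, only one per global round is effective in the worst case.

Our contributions, all for finite encoder classes, finite alphabets and bounded losses, are as follows.

1) We identify the limiting minimax risk as $V_{RP}(\nu)$ for large silos and $V_P(\nu)$ for small silos. This holds for every embedding–label law $\nu$ and every fixed number of modalities.
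2) We give a protocol that attains these values within any fixed $\varepsilon$ using $O(b)$ charged bits, without knowing $\nu$. Its constants are very large, and we do not claim computational efficiency.
3) We prove exponential lower bounds against arbitrary messages and unlimited local computation. For small silos, they allow unlimited interaction among devices.
4) We compute $V_t$ exactly for a comparison task. We also characterize the binary fusion heads for which it tends to zero under every input law.

Section II reviews earlier work, and Section III sets up the problem. Section IV presents the algorithm, Section V states the main results, and Section VI works out examples. Section VII concludes. The longer proofs are in the appendices.

## II. Related Work

The first line of related work analyzes gradient methods with stale embeddings. It includes FedBCD [2], tiered coordinate descent [3], and HFM [1]. These results bound stationarity for a specified update rule, whereas we optimize prediction risk over all protocols.

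The second line studies parties that exchange predictions. Collina et al. [4] give protocols that compete with a restricted class of joint predictors under a weak-learning condition. Kearns, Roth, and Ryu [5] study predictions passed through a network, and [6], [7] sharpen the dependence on its depth. Shi et al. [8] separate the exchange of probabilities from the exchange of actions. This line is the closest to our algorithm. Our devices forecast one another's earlier messages as well as the label, and our converse places no restriction on what a message means.

The third line proves information-theoretic limits for particular problems. Examples are correlation estimation [9], private vertical linear regression [10], and noninteractive learning from horizontally split data [11]. Pointer chasing [12] gives exponential separations between consecutive numbers of rounds for a specific function. To our knowledge, no earlier result identifies the optimal risk for an arbitrary embedding–label law at each number of rounds, or its dependence on silo size.

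We borrow several ideas. Belief hierarchies come from Harsanyi [13] and Mertens and Zamir [14]. Our encoder selection is an entropy-increment argument in the style of Tao [15], related to multicalibration [16]. Hiding an informative coordinate among decoys follows Shamir [17] and Braverman et al. [18], and Lemma 3 is in the spirit of their bounds. Lemma 4 is a communication analogue of presampling [19], [20], proved by conditioning as in correlation rounding [21]. We prove the versions that we need.

## III. Problem Formulation

TABLE I. MAIN NOTATION

| Notation | Definition |
|---|---|
| $K,\ M,\ n$ | Numbers of modalities, silos, and samples per silo |
| $P,\ R$ | Global rounds, and vertical rounds per global round |
| $\mathcal H_k,\ b$ | Encoder class of modality $k$, and its description length |
| $C$ | Communication budget in bits |
| $\nu$ | Joint law of reference embeddings $A=(A_1,\dots,A_K)$ and label $Y$ |
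| $\mathrm{TV},\ \mathrm{KL}$ | Total variation distance, and relative entropy in nats |

### A. Data

Silo $m$ holds $n$ independent samples $(X_1,\dots,X_K,Y)$ from a distribution $\mathcal D_m$. Silos are independent of one another. Device $(m,k)$ holds the modality-$k$ features of its silo and, as in [1], the silo's labels. An encoder $h\in\mathcal H_k$ maps the feature space $\mathcal X_k$ to an embedding alphabet $\mathcal A$.

A fresh *query* is drawn from $\mathcal D_m$ at a uniformly random, publicly known silo $m$. The devices there receive its features but not its label. Predicting $a$ for the query incurs loss $\ell(a,Y)$. For a finite random variable $S$, write
$$\operatorname{Risk}(Y\mid S)=\inf_f\mathbb E\,\ell(f(S),Y).$$

### B. Protocols

A protocol has public randomness and unlimited computation. Each of its $P$ global rounds has two parts.

1) *Horizontal step.* For each $k$, an aggregator receives everything known to the modality-$k$ devices and broadcasts a message back to them. As in HFM, aggregation is separate for each modality.
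2) *$R$ vertical rounds.* In each one, the devices of every silo simultaneously send messages to their edge server, which relays them within the silo.

Finally, the global server predicts the query label from the training labels and all vertical messages.

The *cost* is the total length of the aggregator broadcasts and vertical messages, maximized over inputs and randomness. Messages are self-delimiting. That is, a sender's possible messages form a prefix-free set, given the public information, the labels, and the messages it has sent or received. The set may consist of the empty word alone.

The upload used for prediction counts as a vertical round. Thus finite-precision HFM, with $P$ global rounds followed by a prediction, fits within $P+1$ rounds of this model. This holds for every number of local iterations. Its fusion heads depend only on labels and vertical messages, so devices and aggregators can recompute them.

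### C. The Value of $t$ Orders of Belief

A *type system over $\nu$* consists of finite random variables $(Y,T_1,\dots,T_K)$ and functions $A_k=A_k(T_k)$ such that $(A,Y)\sim\nu$. The type $T_k$ contains the reference embedding and possibly other information. Let $B^0$ be constant, and define
$$B_k^i=\operatorname{Law}(Y,B^{i-1}\mid T_k),\qquad B^i=(B_1^i,\dots,B_K^i).$$
The quantity of interest is
$$V_t(\nu)=\sup_{\text{type systems over }\nu}\operatorname{Risk}(Y\mid B^t).\tag{1}$$

An equivalent form is convenient. *Summaries* are functions $S_k^1,\dots,S_k^t$ of $T_k$, each of which determines its predecessors. Put $S^i=(S_1^i,\dots,S_K^i)$, $W_i=(Y,S^i)$, and $W_0=Y$. The summaries are *sufficient* if
$$T_k\ \perp\ W_{i-1}\ \mid\ S_k^i\qquad(k\le K,\ i\le t).\tag{2}$$

*Lemma 1:* $V_t(\nu)$ is the supremum of $\operatorname{Risk}(Y\mid S^t)$ over type systems with sufficient summaries. It is concave in $\nu$, nonincreasing in $t$, and at least $\operatorname{Risk}(Y\mid A)$.

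*Proof:* The beliefs are sufficient summaries. Conversely, (2) and induction show that $B_k^i$ is a function of $S_k^i$. This proves the first claim. For concavity, mix type systems and add the mixture index to every type and summary. Monotonicity holds because $B^{t+1}$ determines $B^t$. For the last claim, take $T_k=A_k$. ■

## IV. Belief Exchange Algorithm

### A. Vertical Exchange Across $K$ Modalities

Fix a depth $t$ and a tolerance $\delta>0$. Let $\mathcal W_0$ be the label set $\mathcal Y$. Recursively, let $\mathcal N_i$ be a finite $\delta$-net, in total variation, of the distributions on $\mathcal W_{i-1}$. Put $\mathcal W_i=\mathcal W_{i-1}\times\mathcal N_i^K$, and define
$$J_i=\lceil\delta^{-2}\ln|\mathcal W_{i-1}|\rceil,\qquad \Lambda_t=1,\qquad \Lambda_{i-1}=(1+J_i)\Lambda_i .$$

Algorithm 1 uses one training batch throughout. Modality $k$ keeps a list of encoders, and $E_k$ denotes the tuple of their outputs. The mutual information $\hat I$ is computed under the batch's empirical distribution.

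> **Algorithm 1: Belief Exchange**
>
> **Initialize:** all lists are empty, and $W_0=Y$.
>
> **For** $i=1,\dots,t$, each modality $k$ performs the following in parallel.
>
> 1. While some tuple $\mathbf h$ of at most $\Lambda_i$ encoders in $\mathcal H_k$ has $\hat I(\mathbf h(X_k);W_{i-1}\mid E_k)>\delta^2$, append it to the list.
> 2. Tabulate the empirical law of $W_{i-1}$ given $E_k$, rounded to $\mathcal N_i$. Use any net point for unseen values of $E_k$. Let $F_k^i$ be the table entry at $E_k$.
> 3. Send $F_k^i$ for each batch sample and for the query. On the batch, set $W_i=(W_{i-1},F_1^i,\dots,F_K^i)$.
>
> **Output:** fit a head on $(F_k^i)_{k,i}$ whose empirical loss is within $\delta$ of optimal, and apply it to the query.

*Remark 1:* Once trained, every $F_k^i$ is a function of $X_k$ alone. Each further prediction therefore needs one upload per device, of length independent of $b$.

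### B. Horizontal Coordination Across $M$ Silos

With large silos, the batch comes from the query's silo. Its devices perform Steps 1 and 2 themselves, so an iteration takes one vertical round. The resulting model is specific to that silo.

With small silos, the batch is a public uniformly random subset of all $Mn$ samples. Aggregator $k$ performs Steps 1 and 2 and broadcasts its list and table. An iteration then takes one global round.

## V. Theoretical Analysis

*Assumption 1:* The sets $\mathcal Y,\mathcal A,\mathcal X_k$ are finite, $0\le\ell\le1$, and $|\mathcal H_k|\le2^b$ with $b\ge1$.

This covers finite-precision encoders with quantized outputs. No convexity or smoothness is required.

*Assumption 2:* There are unknown $h_k^*\in\mathcal H_k$ such that $(h_1^*(X_1),\dots,h_K^*(X_K),Y)\sim\nu$ under $\frac1M\sum_m\mathcal D_m$.

Assumption 2 specifies the fusion task. Given enough samples, a centralized learner can approach $\operatorname{Risk}(Y\mid A)$ by empirical risk minimization. The federated minimax risk is
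$$\mathcal E=\sup_{(\mathcal X_k,\mathcal H_k)_k}\ \inf_{\text{protocols of cost}\le C}\ \sup_{(\mathcal D_m)_m}\ \mathbb E[\text{query loss}],$$
where the suprema are subject to Assumptions 1 and 2.

*Theorem 1:* Fix $K,\mathcal A,\mathcal Y,\ell,\nu$, and $P\ge1$. Let $b\to\infty$ with
$$Mn/b\to\infty,\qquad C/b\to\infty,\qquad \log C=o(b).$$

(a) If $R\ge1$ is fixed and $n/b\to\infty$, then $\mathcal E\to V_{RP}(\nu)$.

(b) If $n/b\to0$, then $\mathcal E\to V_P(\nu)$ for every sequence $R=R(b)\ge1$.

Theorem 1 follows from two nonasymptotic statements.

*Theorem 2:* For every $t\ge1$ and $\varepsilon>0$, there is a constant $c_1=c_1(t,\varepsilon,K,|\mathcal A|,|\mathcal Y|)$ with the following property. Under Assumptions 1 and 2, Algorithm 1 with a suitable tolerance and batch size has cost at most $c_1b$ and expected loss at most $V_t(\nu)+\varepsilon$, provided that

(a) $n\ge c_1b$ and $RP\ge t$, or

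(b) $Mn\ge c_1b$ and $P\ge t$.

*Proof:* See Appendix A. ■

*Theorem 3:* Fix $\nu$ on finite alphabets, a loss in $[0,1]$, $t\ge1$, and $\varepsilon\in(0,1)$. There is $c_2\in(0,1)$ such that, for every integer $D\ge2$, there are classes of at most $D^{t+1}$ encoders on $O(D)$-bit features with the following property. Take any $M,n$ and any protocol of cost at most $C$ such that

(a) $RP\le t$ and $C\le c_2D$, or

(b) $P\le t$ and $C\le c_2^{\,n+1}\sqrt D$.

Then the expected loss is at least $V_t(\nu)-\varepsilon$ for some $\mathcal D_1=\dots=\mathcal D_M$ satisfying Assumption 2.

*Proof:* See Appendices B and C. ■

*Proof of Theorem 1:* Take $t=RP$ in case (a) and $t=P$ in case (b). Fix $\varepsilon$. Theorem 2 applies for all large $b$. Put $D=\lfloor2^{b/(t+1)}\rfloor$. Then $c_2D=2^{\Omega(b)}$, and also $c_2^{n+1}\sqrt D=2^{\Omega(b)}$ when $n=o(b)$. Hence Theorem 3 applies for all large $b$, and $|\mathcal E-V_t(\nu)|\le\varepsilon$. ■

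*Remark 2:* For $K=1$, formula (1) gives $V_t(\nu)=\operatorname{Risk}(Y\mid A)$, the centralized value. For $M=1$, Theorem 1(a) gives the limiting minimax risk of VFL at each number of rounds.

*Remark 3:* Theorem 3(a) is within a logarithmic factor of the cost of uploading raw data. When enough samples are available, $O(\log D)$ complete samples let the server approach $\operatorname{Risk}(Y\mid A)$. Uploading them costs $O(D\log D)$ bits.

*Remark 4:* Free computation and free uploads to aggregators strengthen Theorem 3, but they limit the practical reach of Theorem 2. Our constant $c_1$ grows as a tower of exponentials of height $O(t)$. The lower bounds concern worst-case encoder classes, and a particular class may be easier.

## VI. Examples

Both examples use the zero–one loss. The first adapts Rubinstein's electronic mail game [22].

### A. Comparing Two Sensor Readings

Let $L$ be even and let $J$ be uniform on $\{1,\dots,L\}$. Of the two numbers $J-1$ and $J$, let $A_1$ be the even one and $A_2$ the odd one. The label is $Y=\mathbf 1\{A_1>A_2\}$, which records the parity of $J$.

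*Corollary 1:* For this task, $V_t(\nu)=\max\{0,\ 1/2-t/L\}$.

*Proof:* For the lower bound, suppose $2t<L$ and take $T_k=A_k$. Let $S_k^i$ be blank if $i\le A_k\le L-i$, and equal to $A_k$ otherwise. Given any type with blank $S_k^i$, the label is uniform and all earlier summaries are blank. Hence (2) holds. Both final summaries are blank when $t<J\le L-t$, and the labels are balanced on this event. The risk is therefore at least $(L-2t)/(2L)$.

For the upper bound, take any type system. Let $\mathcal F_i$ be the event that the posterior of $Y$ given $B^i$ is a point mass, with $\mathcal F_0$ empty. These events increase with $i$. We show by induction that $J\le i$ implies $\mathcal F_i$.

Suppose $J=i$, and let $y$ be the corresponding label. The modality holding $i-1$ knows that $J\in\{i-1,i\}$. By induction, its order-$i$ belief gives probability zero to the event that $Y\ne y$ and $\mathcal F_{i-1}$ fails. That event thus has probability zero given the realized $B^i$. Since $B^i$ determines whether $\mathcal F_{i-1}$ holds, $\mathcal F_i$ holds in either case.

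Symmetrically, $J>L-i$ implies $\mathcal F_i$. The error is zero on $\mathcal F_t$, and its conditional probability is at most $1/2$ elsewhere. ■

Take $P=1$ and $R=L/2$. In the limit of Theorem 1, large silos achieve zero error. Small silos have minimax error $1/2-1/L$, even with the same total data and arbitrarily many more vertical rounds.

### B. Which Fusion Heads Can Be Learned

Let $Y=g(A)\in\{-1,1\}$. Call $g$ an *additive threshold* with margin $\gamma>0$ if there are functions $\phi_k$ such that
$$\sum_k\|\phi_k\|_\infty\le1,\qquad g(a)\sum_k\phi_k(a_k)\ge\gamma\quad\text{for all }a.$$

*Corollary 2:* If $g$ is an additive threshold with margin $\gamma$, then $V_t(\nu)\le e^{-\gamma^2t/2}$ for every law of $A$. If $g$ is not an additive threshold, then some law of $A$ has $V_t(\nu)=1/2$ for all $t$.

*Proof:* The first part is a boosting argument [23]. In any type system, take $S_k^i=B_k^i$ and put $f_i=\sum_k\mathbb E[\phi_k(A_k)\mid S_k^i]$. Then $|f_i|\le1$, and (2) gives
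$$\mathbb E[Yf_i\mid W_{i-1}]=\mathbb E\Big[Y\sum_k\phi_k(A_k)\ \Big|\ W_{i-1}\Big]\ge\gamma .$$
The Azuma–Hoeffding inequality yields $\Pr[Y\sum_{i\le t}f_i\le0]\le e^{-\gamma^2t/2}$.

For the second part, encode each coordinate of $a$ by an indicator vector. The convex hulls of $g^{-1}(1)$ and $g^{-1}(-1)$ intersect, since otherwise a separating hyperplane would give an additive threshold. Hence these two sets support distributions with identical one-coordinate marginals. Under their equal mixture, $Y$ is uniform and independent of each $A_k$. Constant summaries of $T_k=A_k$ then satisfy (2). ■

## VII. Conclusion

For finite encoder classes, the limiting minimax risk of a hybrid schedule is the belief value (1). Large silos gain one order of belief per vertical round, while small silos gain one per global round. Neither additional local computation nor a larger subexponential budget changes these values. It remains open to describe the transition at $n=\Theta(b)$, to reduce the constants, and to account for the cost of uploads to the aggregators.

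## Appendix A: Proof of Theorem 2

We first show that approximately sufficient summaries are almost as good as sufficient ones. The difficulty is that the law $\nu$ must be preserved exactly.

*Lemma 2:* For every $\varepsilon>0$ there is $\delta_0=\delta_0(\varepsilon,t,K,|\mathcal Y|)>0$ with the following property. Suppose summaries of a type system over $\nu$ satisfy
$$\mathbb E\,\mathrm{TV}\big(\operatorname{Law}(W_{i-1}\mid T_k),\operatorname{Law}(W_{i-1}\mid S_k^i)\big)\le\delta_0\tag{3}$$
for all $k$ and $i\le t$. Then $\operatorname{Risk}(Y\mid S^t)\le V_t(\nu)+\varepsilon$.

*Proof:* We add random hints $G_k^i$ to the types. The hints will be exactly sufficient, and they can be approximately simulated from $S^t$.

*Construction.* Put $Z_{-1}=*$, $Z_0=Y$, and $Z_i=(Z_{i-1},G_1^i,\dots,G_K^i)$. Let $\Omega_i$ be the set of all formal values of $Z_i$. A hint $G_k^i$ is a table. To each *live* value $z\in\Omega_{i-2}$, it assigns a list of $q_i$ elements of $\Omega_{i-1}$ that extend $z$, where
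$$q_i=\lceil|\Omega_{i-1}|(Kt/\varepsilon)^2\rceil .$$
For $i=1$, the live value is $*$. For $i\ge2$, the live values are the entries of the lists in $G_k^{i-1}$. These finite sets and integers are defined recursively from $\varepsilon,t,K,|\mathcal Y|$ alone.

To generate $G_k^i$, fill the list of each live $z$ with independent draws from
$$\beta_z=\operatorname{Law}(Z_{i-1}\mid T_k,G_k^{<i},Z_{i-2}=z).$$
Then *plant* the true $Z_{i-1}$ by overwriting a uniformly random entry in the list of the true $Z_{i-2}$. That value is live by the preceding planting. Use fresh randomness for each hint.

Define a second process $(\hat G,\hat Z)$ in the same way, using
$$\hat\beta_z=\operatorname{Law}(\hat Z_{i-1}\mid S_k^i,\hat G_k^{<i},\hat Z_{i-2}=z).$$
An undefined conditional law is replaced by a point mass on a fixed extension of $z$.

*The hints $G$ are sufficient.* Condition on $T_k$, $G_k^{<i}$, and $Z_{i-2}=z$. The planted entry has law $\beta_z$. Hence the table has its unplanted law and is independent of the planting position. In particular,
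$$G_k^i\perp Z_{i-2}\mid(T_k,G_k^{<i}).\tag{4}$$
Moreover, if $z'$ extends a live $z$ and occurs $r$ times in its list, then
$$\Pr[Z_{i-1}=z'\mid T_k,G_k^{\le i}]=\frac r{q_i}\Pr[Z_{i-2}=z\mid T_k,G_k^{<i}].\tag{5}$$
By induction, this posterior is a function of $G_k^{\le i}$ alone. It gives each listed value probability at least $1/(q_1\cdots q_i)$. By (4), the later hints of modality $k$ do not change it. Thus the $G_k^{\le i}$ are sufficient summaries of the types $(T_k,G_k^{\le t})$. Lemma 1 gives
$$\operatorname{Risk}(Y\mid G)\le V_t(\nu).\tag{6}$$

*The two processes are close.* Let $e_i$ be the distance between the laws of $(Y,T,G^{\le i})$ and $(Y,T,\hat G^{\le i})$, so that $e_0=0$. Let $\lambda$ be the law of a pair obtained by drawing $T_k$ and then sampling from $\operatorname{Law}(\hat Z_{i-1}\mid S_k^i)$. The variable $\hat Z_{i-1}$ is generated from $W_{i-1}$ using independent randomness. By (3), the law of $(T_k,Z_{i-1})$ is therefore within $e_{i-1}+\delta_0$ of $\lambda$.

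If two joint laws are within $e$, their conditional laws are within $2e$ on average under either law. Apply this fact, conditioning on $(T_k,G_k^{<i},Z_{i-2})$. The two conditional laws are $\beta_z$ and $\hat\beta_z$, evaluated at the same earlier hints. The lower bound following (5) gives
$$\mathbb E\sum_{z\text{ live}}\mathrm{TV}(\beta_z,\hat\beta_z)\le2q_1\cdots q_{i-1}(e_{i-1}+\delta_0).$$
Coupling the list entries now gives
$$e_i\le e_{i-1}+2Kq_1\cdots q_i(e_{i-1}+\delta_0).$$
Choose $\delta_0$ so that $e_t\le\varepsilon/2$.

*Planting can be omitted.* Consider $q$ independent draws in which a value $z'$ has probability $p>0$. Planting $z'$ produces the likelihood ratio $r/(qp)$, where $r$ counts its occurrences. The binomial variance bounds the resulting distance by $1/(2\sqrt{qp})$. In the second process, the planted value has conditional law $\hat\beta_z$. The average distance is thus at most
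$$\tfrac12\sqrt{|\Omega_{i-1}|/q_i}\le\varepsilon/(2Kt).$$

Let $\bar G$ be generated with the kernels $\hat\beta$ and no planting. Summing over the $Kt$ hints shows that $(Y,\bar G)$ is within $\varepsilon/2$ of $(Y,\hat G)$, and hence within $\varepsilon$ of $(Y,G)$. Since $\bar G$ is generated from $S^t$ and independent randomness,
$$\operatorname{Risk}(Y\mid S^t)\le\operatorname{Risk}(Y\mid\bar G)\le\operatorname{Risk}(Y\mid G)+\varepsilon .$$
Combine this with (6). ■

*Proof of Theorem 2:* Consider case (b). Take $\delta_0$ from Lemma 2 with accuracy $\varepsilon/2$, and put $\delta=\min\{\delta_0,\varepsilon\}/8$.

Each append in iteration $i$ reduces the empirical entropy of $W_{i-1}$ given $E_k$ by more than $\delta^2$. There are therefore at most $J_i$ appends. After iteration $i$, a list gains at most
$$\sum_{j>i}J_j\Lambda_j=\Lambda_i-1$$
further encoders. Its final length is at most $\Lambda_0-1$.

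Let $T_k$ consist of $h_k^*(X_k)$ and the outputs of the final list. Put $S_k^i=(F_k^1,\dots,F_k^i)$. The type $T_k$ adds at most $\Lambda_i$ encoders to the list held at the end of iteration $i$, so the stopping rule applies to those encoders. Pinsker's inequality and the rounding step give
$$\mathbb E\,\mathrm{TV}\big(\operatorname{Law}(W_{i-1}\mid T_k),F_k^i\big)\le2\delta\tag{7}$$
under the empirical distribution.

There are at most $2^{bK\Lambda_0}$ ways to choose $\Lambda_0$ encoders per modality. For each choice, the label and the encoder outputs range over a set of constant size. By Hoeffding's inequality and a union bound, a batch of size $O(b)$ makes all these empirical laws $\delta$-close to their laws under $\frac1M\sum_m\mathcal D_m$, with probability at least $1-\delta$. Here the inequality is applied first to the $Mn$ independent samples, and then to sampling the batch without replacement.

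Fix such a batch, together with the trained lists and tables. The left side of (7) is the distance between the law of $(T_k,W_{i-1})$ and the law obtained by drawing $T_k$ and then sampling from $F_k^i$. Each law moves by at most $\delta$ on passing to the population. So (7) holds there with $4\delta$.

Since $F_k^i$ is a function of $S_k^i$, convexity gives the same bound with $S_k^i$ in place of $T_k$. Hence (3) holds with $8\delta\le\delta_0$. Lemma 2 yields $\operatorname{Risk}(Y\mid S^t)\le V_t(\nu)+\varepsilon/2$. Fitting the head adds at most $3\delta$, and a bad batch adds at most $\delta$.

Each broadcast contains a constant number of encoder indices and a table of constant size. Each vertical message uses a constant number of bits per batch sample or query. The total cost is $O(b)$.

In case (a), apply the same argument within the query's silo $m$. Let $\nu_m$ be the law of the reference embeddings and label there. The constants do not depend on $\nu_m$. By concavity, the expected loss is at most $\frac1M\sum_mV_t(\nu_m)+\varepsilon\le V_t(\nu)+\varepsilon$. ■

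## Appendix B: Two Communication Lemmas

A *blackboard protocol* acts on cells $\mathsf X=(\mathsf X_1,\dots,\mathsf X_M)$. The earlier bits determine who writes next, and the next bit is a function of that party's cell and the earlier bits. Independent cells remain independent given any transcript prefix.

Throughout this appendix, $\pi=\bigotimes_m\pi_m$ is a product law on a finite set. Every atom of every $\pi_m$ has mass at least $\rho>0$.

*Lemma 3:* Suppose the cells are independent, $z_m$ is a function of $\mathsf X_m$, and $z=(z_m)_m$. Let $\Gamma$ be a blackboard transcript, and put $\kappa=\mathbb E\,\mathrm{KL}(\operatorname{Law}(z\mid\Gamma)\,\|\,\pi)$. Whenever $\Pr[z=v]>0$,
$$\mathrm{TV}\big(\operatorname{Law}(\Gamma\mid z=v),\operatorname{Law}(\Gamma)\big)\le6\sqrt\kappa/\rho .$$

*Proof:* Let $p_m(s)$ be the probability that $z_m=v_m$ given the first $s$ bits. These are martingales, and only the writer's value changes at each step. The likelihood ratio of the first $s$ bits is the martingale $\Phi_s=\prod_mp_m(s)/p_m(0)$. Conditional independence and Pinsker's inequality give
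$$\sum_m\mathbb E\big(p_m(\mathrm{end})-\pi_m(v_m)\big)^2\le\kappa/2 .$$

Put $x=\kappa/\rho^2$. Let $\tau$ be the first time that some $p_m<\rho/2$, or $\Phi>2$, or the protocol ends. By Doob's maximal inequality, the first event occurs with probability at most $2x$. Before time $\tau$, an increment of $\Phi$ is at most $4/\rho$ times the writer's increment in absolute value. Orthogonality of martingale increments gives $\mathbb E(\Phi_\tau-1)^2\le8x$, and so $\Pr[\Phi_\tau>2]\le8x$.

The distance in the statement is therefore
$$\mathbb E(1-\Phi_{\mathrm{end}})_+\le10x+\sqrt{8x}.$$
This is at most $6\sqrt x$ when $x\le1/36$. For larger $x$, the claim is trivial. ■

An aggregator's broadcast destroys independence between cells. The next lemma handles this.

*Lemma 4:* Let the cells be independent under $\mu$. Suppose cell $m$ includes independent entries $z_{m,1},\dots,z_{m,D}$ of law $\pi_m$, and call $z_u=(z_{m,u})_m$ *slot $u$*. For each slot value $v$, let $\Gamma_v$ be a blackboard protocol of at most $C$ bits, where $C\ge1$.

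Draw $\mathsf X\sim\mu'$, a uniform index $w$, and $v\sim\pi$ independently. Put $\Delta=\mathrm{KL}(\mu'\|\mu)$. For every integer $g\ge1$, the laws of
$$(w,z_w,\Gamma_{z_w}(\mathsf X))\qquad\text{and}\qquad(w,v,\Gamma_v(\mathsf X))\tag{8}$$
are within
$$\sqrt{\frac{2\Delta}g}+\frac8\rho\sqrt{\frac{2gC+\Delta}D}.\tag{9}$$
If the protocols ignore $\mathsf X$, the laws are within $\sqrt{\Delta/(2D)}$.

*Proof:* Relative entropy to a product law is at least the sum of the marginal relative entropies. Hence $\sum_u\mathrm{KL}(\operatorname{Law}(z_u)\|\pi)\le\Delta$. Pinsker's inequality gives the last claim.

For (9), define a *probe* of $\mathsf X$ to be both triples in (8), with fresh $w$ and $v$. Take $g$ probes of the same $\mathsf X$. Their joint laws under $\mu'$ and $\mu$ have relative entropy at most $\Delta$. By the chain rule, for some $s<g$, probe $s+1$ has conditional relative entropy at most $\Delta/g$ given the first $s$ probes.

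Write $O$ for those $s$ probes and $\mu_O=\mu(\cdot\mid O)$. A probe under $\mu'$ is then within $\sqrt{\Delta/(2g)}$ of a probe under $\mu_O$, averaged over $O$ drawn under $\mu'$. Applying this to both triples accounts for the first term of (9).

The cells are independent under $\mu_O$, because $O$ fixes only slots and blackboard transcripts. Let $I$ be the set of probed slots, and put $\Delta_O=\mathrm{KL}(\mu_O\|\mu(\cdot\mid z_I))$. This is minus the logarithm of the $\mu$-probability of the $2s$ transcripts, given the rest of $O$. Its expectation under $\mu'$ is a conditional entropy plus a conditional relative entropy. Therefore
$$\mathbb E\Delta_O\le2sC+\Delta .$$

Fix $O$ and $v$. Conditioning further on $\Gamma_v$ raises the relative entropy by at most $C$ on average. The slots outside $I$ are independent with law $\pi$ under $\mu(\cdot\mid z_I)$. Thus, under $\mu_O$,
$$\sum_{u\notin I}\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(z_u\mid\Gamma_v)\,\|\,\pi\big)\le\Delta_O+C.\tag{10}$$

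Given $w=u\notin I$, the distance between the triples under $\mu_O$ is at most
$$\mathrm{TV}(\operatorname{Law}(z_u),\pi)+\sum_{v:\,\mu_O(z_u=v)>0}\pi(v)\,\mathrm{TV}\big(\operatorname{Law}(\Gamma_v\mid z_u=v),\operatorname{Law}(\Gamma_v)\big).$$
Average over $u$, using Pinsker's inequality, Lemma 3, and (10). The distance under $\mu_O$ is at most
$$\min\{1,g/D\}+\frac7\rho\sqrt{(\Delta_O+C)/D}.$$
By Jensen's inequality, its average over $O$ is at most the second term of (9). ■

## Appendix C: Proof of Theorem 3

If $C<1$, no bits are sent and the prediction is independent of the query. Its loss is then at least $V_t(\nu)$. Assume $C\ge1$.

### A. The Hard Instances

Choose a type system with sufficient summaries and $\operatorname{Risk}(Y\mid S^t)\ge V_t(\nu)-\varepsilon/2$. Put $S_k^{t+1}=T_k$.

We encode the types by *symbols*. Let $\xi_{k,1}=S_k^1$. For $2\le j\le t+1$, let $\xi_{k,j}$ be a random map from the support of $S_k^{j-1}$ to that of $S_k^j$. It sends the realized $S_k^{j-1}$ to the realized $S_k^j$. It sends every other $s$ to a fresh draw from $\operatorname{Law}(S_k^j\mid S_k^{j-1}=s)$. Let $\pi_{k,j}$ be the law of $\xi_{k,j}$, and let $p$ be the smallest positive atom among these laws.

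Condition on $(Y,\xi_{\cdot,\le j-2},\xi_{k,j-1})$. These variables consist of $W_{j-2}$, $S_k^{j-1}$, and fresh draws. By (2), the value of $\xi_{k,j}$ at the realized argument has the same law as a fresh draw at that argument. Hence
$$\xi_{k,j}\ \perp\ (Y,\xi_{\cdot,\le j-2},\xi_{k,j-1})\qquad(2\le j\le t+1).\tag{11}$$

A modality-$k$ feature is an array of symbols $x_{k,j,u}$, with level $j\le t+1$ and position $u\in\mathbb Z_D$. It has $O(D)$ bits. A data distribution is specified by *keys* $w_{k,j}\in\mathbb Z_D$, shared by all samples. In each sample, plant $x_{k,j,w_{k,j}}=\xi_{k,j}$, and draw every other entry independently from $\pi_{k,j}$.

An encoder chooses one position per level, composes the selected symbols to obtain a type, and outputs that type's embedding. There are at most $D^{t+1}$ encoders. The one that uses the keys outputs $A_k$, so Assumption 2 holds for every choice of keys.

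Draw the keys uniformly and independently. It suffices to bound the average loss. Fix the protocol's randomness and the query's silo.

### B. Stages and Worlds

*Column $k$* consists of all modality-$k$ features, including the query's. Its *cells* are the portions held by individual devices. We divide the protocol into $t$ stages, padding with empty stages if necessary.

In case (a), a stage is one vertical round, together with the horizontal step immediately before it, if there is one. All its messages from modality $k$ form one *column message*. This message depends only on column $k$, the training labels, and earlier stages.

In case (b), a stage is a global round. The aggregator broadcasts are its column messages. They are followed by a blackboard protocol among the devices, which simulates the $R$ vertical rounds.

Let $\Pi_i$ be the transcript of the first $i$ stages. Let $\Theta$ consist of all keys, and the labels and symbols $\xi$ of all samples, including the query.

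For $\mathbf d\in\{0,\dots,t+1\}^K$, define *world $\mathbf d$* by planting only levels $j\le d_k$ in column $k$. The higher levels consist entirely of independent draws. Call $d_k$ the depth of column $k$. The real world has all depths $t+1$, and $\Theta$ has the same law in every world.

In each world, the columns are independent given $\Theta$. They remain independent given $(\Theta,\Pi_i)$, since each message constrains just one column. The conditional law of a column depends only on its own depth, symbols and keys, the labels, and $\Pi_i$.

Let $e_i$ be the largest distance between the laws of $(\Theta,\Pi_i)$ in two worlds whose depths are all at least $i$. Then $e_0=0$. Put $\rho=p^{t(n+1)}$ and
$$\eta=\sqrt{\frac C{2D}}\quad\text{in case (a)},\qquad \eta=20\Big(\frac C{\rho\sqrt D}\Big)^{1/2}\quad\text{in case (b)}.$$
We claim that
$$e_i\le2K(2e_{i-1}+\eta).\tag{12}$$

### C. Proof of (12)

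We may assume $\eta\le1$. Any world with all depths at least $i$ can be turned into the world with all depths $i$ by changing at most $K$ columns. It therefore suffices to compare two such worlds that differ only in column $k$, where the depths are $d>i$ and $i$. We bound their distance by $2e_{i-1}+\eta$.

*Step 1: Lower the other columns in the past.* In either world, $\Pi_i$ can be generated from $(\Theta,\Pi_{i-1})$ by drawing the columns from their conditional laws and running stage $i$. If a column's conditioning event has probability zero, use a fixed column consistent with the transcript.

Keep this rule, but draw $(\Theta,\Pi_{i-1})$ from the world in which every column other than $k$ has depth $i-1$. The depth of column $k$ stays as it was. This changes each of the two laws by at most $e_{i-1}$.

The resulting experiments can be described as follows. Run the first $i-1$ stages in the lowered world. Keep column $k$, redraw the other columns at their original depths by the rule above, and run stage $i$. We show that these two experiments are within $\eta$.

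*Step 2: Identify the hidden slot.* Put $w=w_{k,i+1}$. Let $v$ collect the symbols $\xi_{k,j}$ for $i<j\le d$, over all samples. Let $U$ consist of

- the labels and the symbols $\xi_{\cdot,\le i-1}$ and $\xi_{k,i}$ of all samples;
- the differences $w_{k,j}-w$ for $i<j\le d$;
- all other keys.

Let slot $z_u$ collect the entries $x_{k,j,u+w_{k,j}-w}$ for $i<j\le d$, over all samples. Given $U$, these are $D$ known, disjoint sets of entries.

By (11), $v$ is independent of $U$ and has the product law $\pi$ of an unplanted slot. The other columns in the lowered worlds depend only on $U$ and fresh randomness. Planting $v$ therefore leaves the joint law of $U$, $w$, and all columns unchanged.

Consequently, that joint law is the same in both lowered worlds, and $w$ is uniform and independent of $U$ and the columns. At depth $d$, we have $v=z_w$. At depth $i$, $v\sim\pi$ is independent of all these variables.

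Given $U$, the law $\mu$ of column $k$ satisfies the hypotheses of Lemma 4. A cell has at most $n+1$ samples, so its part of a slot has atoms of mass at least $\rho$.

*Step 3: Apply Lemma 4.* Let $\alpha$ be column $k$'s column message in stage $i$. Let $\mu'$ be the law of that column given $(U,\Pi_{i-1},\alpha)$. It is the same in both experiments. Given $U$, the pair $(\Pi_{i-1},\alpha)$ takes at most $2^C$ values. Thus $\Delta=\mathrm{KL}(\mu'\|\mu)$ satisfies
$$\mathbb E\Delta=I(\text{column }k;\ \Pi_{i-1},\alpha\mid U)\le C.$$

The remaining symbols in $\Theta$ are drawn from their conditional law given $(U,v)$. The redrawn columns depend only on their own symbols and keys, the labels, and $\Pi_{i-1}$. We can therefore represent all of these as one function of $(U,\Pi_{i-1},v)$ and an independent random seed. The function is the same in both experiments and does not use $w$.

Fix the seed and $(U,\Pi_{i-1},\alpha)$. The rest of stage $i$ is now a blackboard protocol $\Gamma_v$ among the cells of column $k$, with at most $C$ bits. The pair $(\Theta,\Pi_i)$ is a fixed function of $w$, $v$, and its transcript. The two experiments are thus exactly those in (8).

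In case (a), $\Gamma_v$ ignores column $k$. Lemma 4 and Jensen's inequality bound the average distance by $\sqrt{C/(2D)}$.

In case (b), put $\theta=(C/(\rho\sqrt D))^{1/2}\le1$ and $g=\lceil C/\theta^2\rceil$. Then $2gC+C\le5C^2/\theta^2$. Averaging (9) bounds the distance by $(\sqrt2+8\sqrt5)\theta\le\eta$. This proves (12).

### D. Completion of the Proof

Iterating (12) gives $e_t\le(4K)^t\eta$. Choose
$$c_2=p^t\left(\frac{\varepsilon}{40(4K)^t}\right)^2 .$$
Either hypothesis of Theorem 3 then implies $e_t\le\varepsilon/2$.

In the world with all depths $t$, fix the keys. The query's features are generated from its summaries $S^t$ and independent randomness, and the training data are independent of the query. The expected loss in this world is therefore at least $\operatorname{Risk}(Y\mid S^t)$.

The loss is a $[0,1]$-valued function of $(\Theta,\Pi_t)$. Its expectation in the real world is consequently at least
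$$\operatorname{Risk}(Y\mid S^t)-e_t\ge V_t(\nu)-\varepsilon .$$
After averaging over the protocol's randomness and the query's silo, some fixed choice of keys has at least this loss. ■
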